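# The Fourier dimension of eigenvectors of Gaussian Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n\times n$ real symmetric and Hermitian Toeplitz matrices generated by independent standard Gaussian variables. We show that with high probability all but $o(n)$ eigenvectors live on $n^{D+o(1)}$ discrete frequencies. For the eigenvalue $E\sqrt n$ the exponent is $D=2\xi(1-\xi)$, where $\xi=F(E)-EF'(E)/2$ and $F$ is the limiting spectral distribution function. In the Hermitian case we also show that a typical Fourier coefficient has squared modulus $n^{D-2+o(1)}$.

## 1 Introduction

**Generalities on random Toeplitz matrices.** The limiting spectral distribution of a symmetric Toeplitz matrix with independent entries was found in [6, 11], and it has a bounded density [22]. The order of the operator norm was determined by Meckes [15] for square matrices and by Adamczak [1] for rectangular ones. Exact constants were obtained in [23, 19]. These norm estimates pass to the frequency variable, where a Toeplitz matrix becomes a compressed multiplication operator. For a square matrix the norm is produced by a few neighbouring frequencies.

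This raises the question of what the other eigenvectors look like. Sen and Virág [23, Conjecture 2] suggested that each lives on $n^{o(1)}$ frequencies. On the other hand, in the Fourier basis the entries decay like the inverse distance from the diagonal, which physicists regard as the critical decay between localization and delocalization [17]. Simulations by Bogomolny and Giraud [3, 5] indeed indicate fractal eigenvectors. Rigorous results on related models concern power-law band matrices [8] and the Rosenzweig–Porter ensemble [25].

In this article we compute the fractal dimension for Gaussian entries, throughout the spectrum.

**Notation and the main result.** Let $H=n^{-1/2}[X_{j-k}]_{0\le j,k<n}$, where $X_{-k}=\overline{X_k}$ and $X_0,X_1,\ldots$ are independent. In the *symmetric case* all of them are real standard Gaussian variables. In the *Hermitian case* $X_0$ is real standard Gaussian and the others are standard complex Gaussian, with $\mathbb E|X_k|^2=1$.

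The eigenvalues $\lambda_j$ of $H$ are almost surely simple. For the unit eigenvectors $\psi_j$ put
$$\hat\psi_j(a)=n^{-1/2}\sum_k\psi_{j,k}e^{2\pi ika/n},\qquad a=0,\ldots,n-1.$$
Let $F$ be the distribution function of the limiting law from [6], and define, for almost every $E$,
$$\xi(E)=F(E)-\tfrac12EF'(E),\qquad D(E)=2\xi(E)(1-\xi(E)).\tag{1}$$
The letters $C,c$ denote positive constants which may change from line to line, and $n$ is always large.

**Theorem 1.1.** *We have $0<D\le 1/2$ almost everywhere. In both Gaussian cases, for every $\varepsilon>0$,*
$$\frac1n\,\mathbb E\sum_{j,a}|\hat\psi_j(a)|^2\,\mathbf 1\Big\{\big|\log_n|\hat\psi_j(a)|^2+D(\lambda_j)\big|>\varepsilon\Big\}\to0.\tag{2}$$
*In the Hermitian case, moreover,*
$$\frac1{n^2}\,\mathbb E\,\#\Big\{(j,a):\big|\log_n|\hat\psi_j(a)|^2+2-D(\lambda_j)\big|>\varepsilon\Big\}\to0.\tag{3}$$

The proof is given in Section 4.

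**A brief discussion of the exponent.** By (2), with high probability the following holds for all but $o(n)$ indices $j$. Some set of $n^{D(\lambda_j)+\varepsilon}$ frequencies carries $1-o(1)$ of the mass of $\hat\psi_j$, and every set of $n^{D(\lambda_j)-\varepsilon}$ frequencies carries $o(1)$. The entropy of $|\hat\psi_j|^2$ is $(D(\lambda_j)+o(1))\log n$. In particular the conjecture from [23] fails for Gaussian entries.

As $E\to0$ we have $D(E)\to1/2$. This is the value suggested by the semi-Poisson statistics observed in [3], combined with the relation between entropy and compressibility proposed in [4]. However, $D$ is integrable over $\mathbb R$, so it is not constant. The exponents in (2) and (3) add up to 2, as the symmetry predicted in [18] requires. We have not found formula (1) in the literature.

**Further remarks.** The exponent comes from the following computation. Let $G(z)=(H-z)^{-1}$ and $\xi_n(z)=\pi^{-1}\arg\mathbb EG_{00}(z)$. Call $E$ *$M$-regular* if $|E|\le M$ and $n^{-1}\mathbb E\operatorname{Im}\operatorname{tr}G(E+i\eta)\ge1/M$ for all $0<\eta\le1$. We will see that most energies are regular when $M$ is large.

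**Proposition 1.2.** *Consider the Hermitian case. Let $\eta_0=\log^{-C_0}n$, where $C_0$ is a large absolute constant. Uniformly in $M$-regular $E$, with $\xi_n=\xi_n(E+i\eta_0)$,*
$$\mathbb E\log\Big|\sum_{j,k}(-1)^kG_{jk}(E)\Big|=2\xi_n(1-\xi_n)\log n+O_M\big((\log\log n)^C\big).$$

The sum is a ratio of two Hermitian Toeplitz determinants. In the numerator the symbol is multiplied by a sine, so the energy can be moved into opposite half-planes on two halves of the circle. The resulting jumps produce the power of $n$. Moving the energy in this way is in the spirit of Lloyd [13] and Herman [12]. It would be exact for a Cauchy distributed symbol, and our main task is to justify it for a Gaussian one. We also use spectral averaging [24], applied to Toeplitz matrices in [22], Thouless's idea of testing sensitivity to boundary conditions [7], and correctors from homogenization theory [20].

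We do not treat non-Gaussian entries or singular vectors of rectangular matrices.

## 2 The resolvent kernel

Unless stated otherwise, $H$ is Hermitian. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**The frequency variable.** Let $\mathbb T=\mathbb R/n\mathbb Z$ with Lebesgue measure, $\omega=e^{2\pi ix/n}$, and
$$d(x,y)=\frac n\pi\sin\frac{\pi(x-y)}n.$$
Distances are taken modulo $n$, so $|d(x,y)|\asymp|x-y|$ when the imaginary parts are at most $n$ in modulus. For an arc $J$, we write $\|f\|_J$ for the $L^2(J)$ norm and $3J$ for the concentric triple arc.

Let $\mathcal P_k$ be the span of $\omega^j$, $j=-\frac{k-1}2,\ldots,\frac{k-1}2$. Its elements are periodic or antiperiodic according to the parity of $k$. The basis $n^{-1/2}\omega^j$ identifies $\mathbb C^n$ with $\mathcal P_n$, and then $|\psi_j(a)|=|\hat\psi_j(a)|$. We may take the functions $\psi_j$ real.

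We have $\langle Hf,f\rangle=\int V|f|^2$, where $V$ is real white noise on $\mathbb T$. In particular the model is stationary under translations. When convenient we replace $V$ by its truncation $n^{-1/2}\sum_{|k|<n}X_k\omega^k$. This gives the same matrix and satisfies $\|V\|_\infty\le\log n$ w.o.p.

Define $k_\zeta\in\mathcal P_n$ by $f(\zeta)=\langle f,k_\zeta\rangle$. For real $a$ we have $\|k_a\|=1$. Hence an arc of length $1/2$ carries at most half of $\|f\|^2$.

**Algebraic identities.** Let $z=E+i\eta$ with $\eta>0$. The kernel $K(x,y)=\sum_j\psi_j(x)\psi_j(y)/(\lambda_j-z)$ of $G$ satisfies
$$\int(V-z)K(\cdot,y)f=f(y)\quad(f\in\mathcal P_n),\qquad \eta\|K(\cdot,y)\|^2=\operatorname{Im}K(y,\bar y).\tag{4}$$
Put $W(x,y)=d(x,y)K(x,y)$. Then $W(\cdot,y)\in\mathcal P_{n+1}$, and $\int(V-z)W(\cdot,y)f=0$ for $f\in\mathcal P_{n-1}$. These conditions define the two-dimensional null space of a rectangular $(n-1)\times(n+1)$ Toeplitz matrix. Since $W$ is antisymmetric, a suitable basis $v=(v_1,v_2)$ of this space gives
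$$W(x,y)=\det(v(x),v(y)).\tag{5}$$
This is the Christoffel–Darboux, or Gohberg–Semencul [10], formula.

For $\zeta=u+iL$ with $2\le L\le n$ set
$$p=\frac{K(\cdot,\zeta)}{\|k_\zeta\|},\quad q=\frac{K(\cdot,\bar\zeta)}{\|k_\zeta\|},\quad g=\frac{K(\zeta,\bar\zeta)}{\|k_\zeta\|^2},\quad \Pi(x,y)=\frac{q(x)p(y)}g.$$
Then $\eta\|p\|^2=\eta\|q\|^2=\operatorname{Im}g$, and $K^\zeta=K-\Pi$ is the resolvent of the compression of $H$ to $k_\zeta^\perp$. The Plücker relation for $W$ reads
$$d(x,y)d(\zeta,\bar\zeta)\,gK(x,y)=d(x,\zeta)d(y,\bar\zeta)p(x)q(y)-d(x,\bar\zeta)d(y,\zeta)q(x)p(y).\tag{6}$$
The function $d$ satisfies the Plücker relation too. Therefore
$$d(x,y)d(\zeta,\bar\zeta)\,gK^\zeta(x,y)=d(x,\zeta)d(y,\bar\zeta)\big(p(x)q(y)-q(x)p(y)\big).\tag{7}$$
From (6) and (4),
$$|K(x,y)|\le C\frac{|x-\zeta||y-\zeta|}{L|x-y|}\big(|\Pi(x,y)|+|\Pi(y,x)|\big),\qquad\|\Pi\|_{HS}\le\eta^{-1}.\tag{8}$$
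The identities extend to real $z$ by continuity.

Let $\nu=\lceil\log^2n\rceil$. Denote by $\mathcal L(J)$ the space of functions $h(x)\cdot v(x)$ on $J$, where $h$ is a $\mathbb C^2$-valued polynomial in $x$ of degree at most $\nu$. Taylor expansion of $1/d(\cdot,y)$ in (5) shows that
$$\operatorname{dist}(y,J)\ge|J|\ \Longrightarrow\ K(\cdot,y)|_J\in\mathcal L(J)\text{ up to a relative error }C2^{-\nu}.\tag{9}$$

**Lemma 2.1.** *Let $n^{-2}\le\eta\le n$ and $|J|\ge1$. Suppose two samples $V,V'$ of the noise agree outside $J$, and their integrals over subarcs of $J$ are at most $n$ in modulus. Then $(K-K')1_{(3J)^c}$ has trace norm at most $C\eta^{-1}\log^2n$.*

*Proof.* We have $(K-K')(x,y)=\int_J(V'-V)K'(x,\cdot)K(\cdot,y)$. Apply (9), whose error is negligible also in $C^1(J)$. Up to a negligible operator of rank $O(n)$ we obtain an operator of rank at most $2\nu+2$ and norm at most $3/\eta$. □

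**Averaging over one frequency.** For real $a$, the truncation of $\delta_a$ has squared norm $(2n-1)/n$. Hence $H=H'+t_ak_ak_a^*$, where $t_a$ is Gaussian with variance in $[1/2,1]$ and independent of $H'$. Write $\mathbb E_a$ for integration over $t_a$. Then
$$K(a,a)=\frac1{t_a-\Sigma_a(z)},\qquad\Sigma_a(z)=z-\langle H'k_a,k_a\rangle+\int\frac{d\mu(\lambda)}{\lambda-z}.\tag{10}$$
Here $\mu\ge0$ has fewer than $n$ atoms and mass at most $\|Hk_a\|^2$, which has mean 1. Neither $\Sigma_a$ nor $K(a,\cdot)/K(a,a)$ depends on $t_a$.

Put $\tau_a=\operatorname{Im}K(a,a)$. Then $\mathbb E_a\tau_a\le C/(1+|\Sigma_a|)$, and $\mathbb E_a\tau_a$ is bounded below when $\Sigma_a$ is bounded. Decomposing $H$ in the same way along two frequencies, Proposition 5.1 gives $\mathbb E\tau_a\tau_b\le C+\mathbb E|K(a,b)|^2$. With (4) this yields
$$\mathbb E\tau_a\le C,\qquad\mathbb E\Big(\int_J\tau_a\,da\Big)^2\le C|J|^2\quad\text{if }|J|\ge1/\eta.\tag{11}$$

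If $E$ is an independent standard Cauchy variable, then $\sup_{0<\eta\le1}|\Sigma_a(E+i\eta)|$ is tight by Proposition 5.2(iii). Consequently the Cauchy measure of the energies which are not $M$-regular tends to 0 as $M\to\infty$, uniformly in $n$.

The next lemma says that the constraint $f(\zeta)=0$ is felt at every frequency near $\zeta$.

**Lemma 2.2.** *Let $N(a)=(|p(a)|^2+|q(a)|^2)/|g|$ and $|a-u|\le4L$. Then*
$$\mathbb E\frac{\tau_a}{N(a)}+\mathbb E\frac{\tau_a^2}{N(a)}\le C(1+\eta L\log L).$$

*Proof.* Fix a real $y$. By the rank one resolvent formula, $p(a)/q(a)$ is a Möbius function of $t_y$. It therefore traces a curve of bounded spherical length. Since $\partial_{t_y}K(a,\cdot)=-K(a,y)K(y,\cdot)$, the spherical speed is
$$\frac{|K(a,y)|\,|p(a)q(y)-q(a)p(y)|}{|g|N(a)}.$$
So the speed has bounded expectation. For $|y-a|\le L$, (7) now gives
$$\mathbb E\frac{|K(a,y)K^\zeta(a,y)|}{N(a)}\le\frac{CL}{|a-y|}.$$

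We have $\tau_a=\eta\|K(a,\cdot)\|^2\le2\eta\int_{|y-a|\ge1/4}|K(a,y)|^2dy$. For $|y-a|\le L$ use $|K|^2\le2|KK^\zeta|+|\Pi|^2$, and for $|y-a|>L$ use (8). Since $\|\Pi(a,\cdot)\|^2+\|\Pi(\cdot,a)\|^2\le N(a)/\eta$, the first expectation is bounded as claimed.

For the second, write $\tau_a/N(a)=\varrho|g|$ and $g=g_\infty+p(a)q(a)/K(a,a)$. The quantities $\varrho$, $g_\infty$ and $p(a)q(a)/K(a,a)^2$ do not depend on $t_a$. By (10), $\mathbb E_a|g|\ge c|g_\infty|/(1+|\Sigma_a|)$. If $|g|\ge2|g_\infty|$, then $N(a)\ge2|p(a)q(a)/g|\ge\tau_a$. Hence always $\tau_a/N(a)\le1+2\varrho|g_\infty|$, and
$$\mathbb E_a\frac{\tau_a^2}{N(a)}\le\frac{C(1+2\varrho|g_\infty|)}{1+|\Sigma_a|}\le C+C\,\mathbb E_a\frac{\tau_a}{N(a)}.\qquad\square$$

## 3 Proof of Proposition 1.2

In this section $E$ is $M$-regular. Constants may depend on $M$, but exponents of $\log n$ do not.

**A lower bound away from the diagonal.**

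**Lemma 3.1.** *Let $n^{-2/3}\le\eta\le n$ and $L=\max(1,\eta^{-1})\log^5n$. Then*
$$\mathbb E\int_{|y|\ge cL}|K(0,y)|^2dy\ge\frac c{\eta^2L\log^2L}.$$

*Proof.* We show that $\Pi=K-K^\zeta$ is large away from the diagonal, and that $K^\zeta$ is nearly a copy of $K$.

Take $\zeta=iL$, the arc $B$ of length $c_1L$ centered at 0, and $r=c_2L$, with small constants $c_2\ll c_1$. Let $Z$ be the set of $a$ for which $[a-r,a+r]$ carries more than half of $\|p\|^2$ or of $\|q\|^2$. It is covered by two arcs of length $4r$. We claim that
$$\mathbb E\int_{B\setminus Z}N\ge\frac c{\eta\log L}.\tag{12}$$

Let $\eta\le1$, and divide $B$ into arcs of length about $r$. By (11), the largest integral of $\tau_a$ over one of them has mean at most $C\sqrt{Lr}$. Regularity gives $\mathbb E\int_{B\setminus Z}\tau_a\,da\ge cL$. Now (12) follows from Lemma 2.2 and the Cauchy–Schwarz inequality.

Let $\eta>1$. By stationarity $\mathbb EG$ is diagonal. Its diagonal entries have modulus at most $1/\eta$ and imaginary part at least $\eta/(1+|z|^2)\ge c/\eta$. Summing them against the geometric coefficients of $k_\zeta$ gives $|\mathbb Ep(a)|\ge c/(\eta\sqrt L)$ on $B$. Also $\int_Z|p|\le\sqrt{8r}/\eta$ and $N\ge\eta|p|^2$. This proves (12) again.

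For $a\notin Z$ we have $\int_{|y-a|\ge r}(|\Pi(a,y)|^2+|\Pi(y,a)|^2)dy\ge\frac14N(a)\int N$. Hence there is an arc $B'\subset B$ such that $\mathcal R=B'\times\{y:\operatorname{dist}(y,B')\ge r/2\}$, or its transpose, satisfies
$$\mathbb E\|\Pi1_{\mathcal R}\|^2\ge c\,\eta^{-2}\log^{-2}L.\tag{13}$$
This holds for the operator norm, since the kernel $\Pi1_{\mathcal R}$ has rank one.

Define $\vartheta$ by $d(x,\zeta)/d(x,\bar\zeta)=e^{2\pi i\vartheta(x)}$, so that $\vartheta'$ is the Poisson kernel. Then $\varphi=\frac n{n-1}(x-\vartheta)$ is a diffeomorphism of $\mathbb T$, and $\varphi'-1,\varphi'',\varphi'''$ are $O(1/L)$. Let $Uf=e^{i\pi\vartheta}\sqrt{\varphi'}\,f\circ\varphi$. Let $P_1,P_2$ be the projections onto $k_\zeta^\perp\subset\mathcal P_n$ and onto $U\mathcal P_{n-1}$. A direct computation, discarding terms with a factor $e^{-2\pi L}$, shows that $P_1-P_2$ has kernel
$$\frac{e^{i\pi(\vartheta(x)-\vartheta(y))}}{\pi}\sin\pi\big(x-\vartheta(x)-y+\vartheta(y)\big)\Big(\frac1{d(x,y)}-\frac{\sqrt{\varphi'(x)\varphi'(y)}}{d(\varphi(x),\varphi(y))}\Big).$$
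This kernel and its $x$-derivative are $O(L^{-1}(1+|x-y|)^{-1})$. By Schur's test, $P_1-P_2$ has norm at most $CL^{-1}\log n$ from $L^2$ to the Sobolev space $H^1$. Both projections have bounded norm between these spaces.

W.o.p. the integrals of $V$ over arcs of length at most 1 are bounded by $\log n$. Then $|\int Vf_1f_2|\le C\log n\,\|f_1\|_{H^1}\|f_2\|_{H^1}$, and so
$$\|P_1VP_1-P_2(\varphi')^{-1/2}VP_2\|\le CL^{-1}\log^2n.$$
The second operator is the conjugate by $U$ of the compression to $\mathcal P_{n-1}$ of the white noise $f\mapsto\int V\sqrt{\varphi'}\,f\circ\varphi$. If $K^\circ$ is the resolvent kernel of this compression, we get $\|K^\zeta-UK^\circ U^*\|\le C\eta^{-1}\log^{-3}n$.

Up to unimodular factors, $K^\circ$ differs from a copy of $K$ by a rank one operator of norm at most $2/\eta$. Let $Q=\mathbb E\int_{|y|\ge r/4}|K(0,y)|^2dy$. By stationarity, the left side of (13) is at most $CLQ+C\eta^{-2}(L/n+\log^{-6}n)$. The lemma follows. □

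For an arc $J$ put
$$A_J=\frac\eta{|J|}\int_Jvv^*,\qquad\text{so that}\qquad\det A_J=\frac{\eta^2}{2|J|^2}\iint_{J\times J}|W|^2.$$
By (8), $\det A_J\le C$ and $\iint_{J\times(3J)^c}|K|^2\le C\eta^{-2}$ whenever $|J|\ge2$. Set
$$R=(1+\eta^{-1})\log^{22}n,\qquad\kappa=\log^{-8}R.$$

**Proposition 3.2.** *Let $n^{-2/3}\le\eta\le n$. W.o.p., $\det A_J\ge c\kappa$ for all arcs with $|J|\ge R$.*

*Proof.* Let $L'=C_1L\log^2L$ with $C_1$ large. The upper bound above and stationarity show that $|y|\ge L'$ contributes at most half of the lower bound in Lemma 3.1. Hence $\mathbb E\det A_I\ge c\log^{-4}L$ for $|I|=2L'$.

Take $k=\lceil\log^{14}n\rceil$ consecutive such arcs $I_i$, and let $Y=\sum_i\det A_{I_i}$. Split the rest of $\mathbb T$ into $O(\log n)$ arcs whose triples meet $O(1)$ of the $I_i$. The noises on all these arcs are independent. At a negligible cost, we condition each on the size assumption of Lemma 2.1.

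The quantity $\sqrt{\det A_I}$ is a seminorm in $K$, bounded by $C\eta\|1_IK1_I\|_{HS}$. The trace norms of the diagonal blocks of an operator sum to at most its trace norm. So by Lemma 2.1, resampling one arc changes $Y$ by at most $C\log^2n$. The bounded differences inequality gives $Y\ge ck\log^{-4}L$ w.o.p.

The function $\sqrt{\det}$ is superadditive on positive $2\times2$ matrices. Thus $\sqrt{\det A_{\cup I_i}}\ge cY/k\ge c\sqrt\kappa$. A union bound over a grid of such unions and another use of superadditivity finish the proof. □

**Lemma 3.3.** *On the event of Proposition 3.2, let $|J|\ge R\log^{13}n$. Split $J$ into equal arcs $J'$ with length in $[R,2R]$. Let $f\in\mathcal L(J)$ with $\|f\|_J=1$.*

*(i) There is $f_0$, equal on each $J'$ to a linear combination of $v_1,v_2$, with $\|f-f_0\|_J\le R|J|^{-1}\log^Cn$.*

*(ii) For every subarc $I$ with $|I|\ge R$, we have $\|f\|_I^2\le(|I|/|J|)^{c\kappa}\log^Cn$.*

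*Proof.* Change the basis of $\mathbb C^2$ so that the mean of $vv^*$ over $J$ is the identity. Its mean $B_{J'}$ over $J'$ then has determinant at least $c\kappa$.

Write $f=h\cdot v$ and $h_*=\max_J|h|$. By Markov's inequality for polynomials, $|h'|\le2\nu^2h_*/|J|$. Hence $|h|\ge h_*/2$ on a subarc of length $|J|/(4\nu^2)$. At least half of the $J'$ in this subarc have $\operatorname{tr}B_{J'}\le C\nu^2$, and therefore $B_{J'}\ge c\kappa\nu^{-2}$. For them
$$|J'|^{-1/2}\|f\|_{J'}\ge c\sqrt\kappa\,\nu^{-1}h_*-C\nu^3h_*R/|J|\ge c\sqrt\kappa\,\nu^{-1}h_*.$$
Summing gives $h_*^2|J|\le\log^Cn$. Freezing $h$ on each $J'$ proves (i).

The determinant bound also shows that each half of an arc of length at least $2R$ carries at least a fraction $c\kappa$ of its $\int vv^*$. So each half carries at most a fraction $1-c\kappa$. Iterating gives $\int_I|v|^2\le C(|I|/|J|)^{c\kappa}|J|$, which proves (ii). □

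**Two determinants.** Fix $a\ne b$ in $\mathbb T$, a point $\zeta$ with $2\le\operatorname{Im}\zeta\le n$, and $\theta\in\{0,1\}$. Let $s_a(x)=\pm2\sin\frac{\pi(x-a)}n$, with either sign, and put $s=s_as_b$, $I_\pm=\{\pm s>0\}$ and $c_\zeta=|s(\zeta)|/\|k_\zeta\|^2$. Bounding the Fourier coefficients of $sf^2$ by its $L^1$ norm gives
$$c_\zeta|f(\zeta)|^2\le C\int|s||f|^2\qquad(f\in\mathcal P_{n-1}),\tag{14}$$
and this holds for real $\zeta$ too. On $\mathcal P_{n-1}$ consider the sesquilinear form
$$\mathcal B(f,f)=\int\big(s(V-E)-i\eta|s|\big)|f|^2-i\theta c_\zeta|f(\zeta)|^2,$$
and define
$$\Psi_\theta(\eta)=\mathbb E\log|\det\mathcal B|-\mathbb E\log|\det(H-z)|.$$
Let $K^s$ be the kernel of the inverse of $\mathcal B$. Put
$$S(x,y)=|s(x)s(y)|^{1/2}K^s(x,y),\qquad\tilde K(x,y)=s_a(x)K^s(x,y)s_b(y),\qquad\Delta=\tilde K-K.$$

For $\eta=\theta=0$, the form $\mathcal B$ is the restriction of $H-E$ to the pair of hyperplanes $s_a\mathcal P_{n-1}$, $s_b\mathcal P_{n-1}$. Cramer's rule gives $|\det\mathcal B|=n|K(a,b)\det(H-E)|$. Also (4) gives $\tilde K(x,y)=K(x,y)-K(x,b)K(a,y)/K(a,b)$. Therefore, at the real energy $E$,
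$$\Psi_0(0)=\mathbb E\log|nK(a,b)|,\qquad\Psi_1(0)-\Psi_0(0)=\frac12\mathbb E\log\Big(1+\Big|g-\frac{q(a)p(b)}{K(a,b)}\Big|^2\Big).\tag{15}$$

We now state the main technical proposition.

**Proposition 3.4.** *Uniformly in $a,b,\zeta,\theta$ and $M$-regular $E$, we have $\Psi_\theta(0)=\Psi_\theta(\eta_0)+o(1)$.*

*Proof.* For $\eta>0$ we have $\operatorname{Im}S\ge\eta S^*S$. Together with (14), this bounds $\|S\|$, $\|S(\cdot,y)\|$ and $|S(y,y)|$ by $C/\eta$. Differentiation gives
$$\Psi_\theta'(\eta)=\mathbb E\operatorname{Im}\int_{\mathbb T}\big(S(x,x)-K(x,x)\big)dx.\tag{16}$$
Averaging over $t_x$ shows that $0\le\mathbb E\operatorname{Im}S(x,x)\le C$. So the range $\eta\le n^{-2}$ can be ignored, and points within distance 1 of $a,b$ contribute $O(1)$ to (16). It suffices to prove
$$|\Psi_\theta'(\eta)|\le\eta^{-4/5}\log^Cn\qquad(n^{-2}\le\eta\le\log^{-80}n).\tag{17}$$
The substitution $(V,E,s)\to(-V,-E,-s)$ preserves regularity and the integrand in (16), and it exchanges $I_+$ and $I_-$. We therefore consider only $I_+$, where the integrand is $\operatorname{Im}\Delta(x,x)$.

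Split the remaining part of $I_+$ into $O(\log n)$ *Whitney arcs* $J$. Each has length comparable to its distance from $\{a,b,\zeta\}$ and at most a tenth of that distance. For $\theta=0$ we omit $\zeta$.

For $f\in\mathcal P_n$ with $f(b)=0$, the definition of $\mathcal B$ gives
$$\int(V-z)\tilde K(\cdot,y)f=f(y)-2i\eta\int_{I_-}\tilde K(\cdot,y)f+\theta c'\,\frac{\tilde K(\zeta,y)f(\bar\zeta)}{\|k_\zeta\|^2},\qquad|c'|=1.$$
For general $f$ a multiple of $f(b)$ is added, whose coefficient is found by taking $f=k_b$. By (4),
$$\Delta(x,y)=\int K(x,u)\,\mu_y(du),\tag{18}$$
where $\mu_y$ is supported on $\overline{I_-}\cup\{\bar\zeta\}$. When $\|V\|_\infty\le\log n$, the integral of the absolute value is at most $n^C$. Write $\Delta_J=1_J\Delta1_J$, and similarly for other kernels. By (9), up to a negligible kernel, $\Delta_J$ has range in $\mathcal L(J)$. Moreover $\tilde K_J$ is conjugate to $S_J$ by $|s_a/s_b|^{1/2}$, which varies on $J$ by a bounded factor. Hence
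$$\|\Delta_J\|\le C/\eta,\qquad|\operatorname{tr}\Delta_J|\le C\nu/\eta.\tag{19}$$
This argument is valid for all $n^{-2}\le\eta\le n^2$.

Let $B\subset J$ be an arc and $\delta=|B|^{-1/2}$. Shift the contour of the standard Gaussian variable $\delta\int_BV$ by $-i$. This gives
$$|\mathbb E\operatorname{tr}\Delta_B|\le e^{1/2}\,\mathbb E|\operatorname{tr}\Delta'_B|,$$
where primes refer to $V-i\delta1_B$. By the resolvent identity,
$$\Delta_B'=Q_B\Delta_B\tilde Q_B,\quad Q_B=(1-i\delta K_B)^{-1}=1+i\delta K_B',\quad\tilde Q_B=(1-i\delta\tilde K_B)^{-1}=1+i\delta\tilde K_B'.$$
Since $\operatorname{Im}K$ and $\operatorname{Im}S$ are nonnegative, $\|Q_B\|\le1$ and $\|\tilde Q_B\|\le C$. In particular $\|\Delta_B'\|\le C/\delta$. If $|J|\le\eta^{-3/2}$, we take $B=J$ and obtain $|\mathbb E\operatorname{tr}\Delta_J|\le C\nu\eta^{-3/4}$.

If $|J|>\eta^{-3/2}$, then Lemma 3.3 applies. Split each $J'$ into arcs $B$ of length about $\ell=\eta^{-4/5}$. We claim that for every unit $f\in\mathcal L(J)$,
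$$\sum_B\|Q_Bf\|_B^2\le\eta^{2/5}\log^Cn.\tag{20}$$
By Lemma 3.3(i) it is enough to treat $f_0$, one arc $J'$ at a time.

The operator $W_{J'}$ is antisymmetric of rank two, so both its nonzero singular values equal $|J'|\eta^{-1}\sqrt{\det A_{J'}}$. Hence $f_0=W\gamma$ on $J'$, where $\gamma$ is supported on $J'$ and
$$\|\gamma\|\le C\eta R^{-1}\kappa^{-1/2}\|f_0\|_{J'}.$$
Let $x_B$ be the center of $B$ and $\gamma_B=d(x_B,\cdot)\gamma$. For $x\in B$, the function $d(x,y)-d(x_B,y)$ is a combination of $\cos(\pi y/n)$ and $\sin(\pi y/n)$ with coefficients $O(\ell)$. Therefore
$$\sum_{B\subset J'}\|f_0-K\gamma_B\|_B^2\le C\ell^2\eta^{-2}\|\gamma\|^2\le C(\ell/R)^2\kappa^{-1}\|f_0\|_{J'}^2.$$
Next, $Q_B1_BK\gamma_B=1_BK'\gamma_B$, and $\delta\|K'\gamma_B\|_B^2\le\operatorname{Im}\langle K'\gamma_B,\gamma_B\rangle\le\|\gamma_B\|^2/\eta$. Thus
$$\sum_{B\subset J'}\|Q_B1_BK\gamma_B\|_B^2\le C\frac R\ell\cdot\frac{\sqrt\ell}\eta R^2\|\gamma\|^2\le\frac{CR\eta}{\kappa\sqrt\ell}\|f_0\|_{J'}^2.$$
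This proves (20).

Apply (20) to the at most $2\nu+2$ left singular vectors of the approximation to $\Delta_J$. With (19) and the Cauchy–Schwarz inequality we get $\sum_B|\operatorname{tr}\Delta'_B|\le\eta^{-4/5}\log^Cn$ w.o.p. Outside this event the sum is at most $Cn/\eta$. This gives (17). □

By (14), $\Psi_1(\eta_0)-\Psi_0(\eta_0)\le\log(1+C/\eta_0)$. So at a regular real energy, (15) gives
$$\mathbb E\log^+\Big|g-\frac{q(a)p(b)}{K(a,b)}\Big|\le C\log\log n.\tag{21}$$

**Homogenization.** Now let $\eta_0\le\eta\le\eta_1=\log^9n$, so that $\kappa\ge(\log\log n)^{-C}$. The letter $\Lambda$ denotes quantities of the form $\exp((\log\log n)^C)$, and $V$ is the truncated noise. Put $m=\mathbb EG_{00}$, $m'=\partial_zm$, and
$$\alpha=\sum_kG_{k0}\omega^k,\quad\tilde\alpha=\sum_kG_{0k}\bar\omega^k,\quad\phi=e^{-i\pi x}\alpha,\quad\tilde\phi=e^{i\pi x}\tilde\alpha.$$
The functions $\phi,\tilde\phi$ span the same space as $v_1,v_2$. Comparing leading coefficients in (5) gives
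$$W(x,y)=\frac{\tilde\phi(x)\phi(y)-\phi(x)\tilde\phi(y)}{2\pi i\,G_{00}}.\tag{22}$$

**Lemma 3.5.** *The processes $\alpha,\tilde\alpha,(V-z)\alpha,(V-z)\tilde\alpha,\alpha\tilde\alpha$ are stationary with means $m,m,1,1,m'$. Their Fourier coefficients have variance at most $\Lambda/n$. Moreover $\Lambda^{-1}\le|m|\le\Lambda$ and $\xi_*:=\min(\xi_n,1-\xi_n)\ge c\sqrt\kappa$.*

*Proof.* Stationarity and the means are immediate. Split $\mathbb T$ into equal arcs $J$ of length about $\Lambda$, and let $Z_J=|J|^{-1/2}\|\alpha\|_J$. Then $\mathbb EZ_J\le1/\eta$. A variation $\dot V$ of the noise produces $\|\dot\alpha\|\le\eta^{-1}\|\alpha\|_\infty\|\dot V\|$.

By Bernstein's inequality, $\|\alpha\|_\infty\le C\max_{|I|=R}\|\alpha\|_I$. If $\Lambda$ is large enough, Lemma 3.3(ii) therefore gives $|\nabla Z_J|\le\log^{-2}n\cdot\max_{J_1}Z_{J_1}$ w.o.p. Apply Proposition 5.3 with exponent $\nu$:
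$$\|\max Z_J\|_{L^\nu}\le2\max\|Z_J\|_{L^\nu}\le3/\eta+C\log^{-1}n\,\|\max Z_J\|_{L^\nu}.$$
Hence $\|\alpha\|_\infty\le\Lambda$ w.o.p., and likewise for $\tilde\alpha$. The Fourier coefficients then have gradients at most $\Lambda n^{-1/2}$ w.o.p., and the Poincaré inequality bounds their variances.

Finally, $\eta/(1+|z|^2)\le|m|\le1/\eta$. By (22), $\det A_{\mathbb T}\le C(\operatorname{Im}G_{00}/|G_{00}|)^2$, so Proposition 3.2 gives the bound on $\xi_*$. □

From now until the end of the section, $\theta=0$, $a=0$, $b=n/2$ and $I_+=(0,n/2)$. Thus $|s|=|1-\omega^2|$.

**Lemma 3.6.** *There is $\Lambda_0=\exp((\log\log n)^C)$ such that every Whitney arc with $|J|\ge\Lambda_0$ satisfies*
$$\mathbb E\operatorname{tr}\Delta_J=\frac{(2\xi_n-1)m'}{2\pi i\,m}\int_Jd\log\tan\frac{\pi x}n+O(\log^{-20}n).$$

*Proof.* Let $L=|J|$, and write $\epsilon$ for quantities of the form $\Lambda L^{-c\xi_*}$. For large $\Lambda_0$ they are smaller than any power of $1/\log n$. By Chebyshev's inequality, the estimates below hold outside an event of probability $\epsilon$. By (19) this event can be discarded.

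Regard $\mathcal B$ as a form on polynomials in $\omega$ of degree at most $n-2$. On $I_\pm$ its symbol is $|s|w_\pm$. We use the notation
$$w_+=V-z,\quad\alpha_+=\alpha/m,\quad\sigma_+=1/m,\qquad w_-=-\overline{w_+},\quad\alpha_-=\overline{\tilde\alpha/m},\quad\sigma_-=-\overline{\sigma_+}.$$
Then $w_\pm\alpha_\pm-\sigma_\pm$ has no frequencies in $[0,n-1]$. The symbol $\varsigma$ equal to $|s|\sigma_\pm$ on $I_\pm$ factors as
$$\varsigma=-i|m|^{-1}\beta_1\overline{\beta_2},\qquad\beta_1=(1-\omega)^{\xi_n}(1+\omega)^{1-\xi_n},\quad\beta_2=(1-\omega)^{1-\xi_n}(1+\omega)^{\xi_n}.$$
Define $\hat K$ by $n^{-1}\mathcal B(\hat K(\cdot,\omega'),P)=\overline{P(\omega')}$. By Cauchy's formula, its counterpart for $\varsigma$ is
$$\hat K_0(\omega,\omega')=\frac{i|m|}{\beta_1(\omega)\overline{\beta_2(\omega')}(1-\omega\overline{\omega'})}.$$
Let $\zeta$ lie at height $L$ above the center of $J$, and let $\omega_0=e^{2\pi i\zeta/n}$. We claim that
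$$\hat K(\cdot,\omega_0)\simeq\hat K_0(\cdot,\omega_0)\frac\alpha m,\quad\hat K(\omega_0,\cdot)\simeq\hat K_0(\omega_0,\cdot)\frac{\tilde\alpha}m,\quad\hat K(\omega_0,\omega_0)\simeq\hat K_0(\omega_0,\omega_0).\tag{23}$$
Here the errors are at most $\epsilon$ times the size of $\hat K_0$, measured in $L^2(J)$ in the first two relations.

Write $f=\hat K_0(\cdot,\omega_0)$, $\|P\|_s^2=\int|s||P|^2$ and $\mathfrak n^2=\int_J|s||f|^2$. The density $|s||f|^2$ is comparable to a multiple of $|\cot(\pi x/n)|^{2\xi_n-1}|x-\zeta|^{-2}$. So $\|f\|_s\le\Lambda\mathfrak n$, and the $\sqrt L$-neighbourhood $\mathcal O$ of $\{a,b\}$ satisfies $\|f1_{\mathcal O}\|_s\le\epsilon\mathfrak n$.

Let $k=\lceil nL^{-1/8}\rceil$. The Taylor polynomial $f_1$ of degree $k$ of $f((1-L^{1/4}/n)\omega)$ satisfies $\|f-f_1\|_s\le\epsilon\mathfrak n$. Choose trigonometric polynomials $0\le\chi_\pm\le1$ of degree at most $k$ that differ negligibly from $1_{I_\pm}$ outside $\mathcal O$. One obtains them by convolving with a power of a Fejér kernel.

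Let $\alpha^\circ_\pm$ be the part of $\alpha_\pm$ with frequencies in $[3k,n-3k]$. Let $r^\circ_\pm$ be the part of $w_\pm\alpha_\pm$ with frequencies outside $[-3k,n+3k]$. Write
$$\alpha_\pm=1+\alpha_\pm^\circ+e_\pm,\qquad w_\pm\alpha_\pm=\sigma_\pm+r_\pm^\circ+e'_\pm.$$
The Fourier coefficients of a stationary process are uncorrelated. So by Lemma 3.5, at each point $e_\pm,e'_\pm$ have second moments at most $\Lambda L^{-1/8}$, and $\alpha^\circ_\pm,r^\circ_\pm$ have second moments at most $\Lambda$. Put
$$Y=f_1(1+\chi_+\alpha_+^\circ+\chi_-\alpha_-^\circ),\qquad\rho=sf_1(\chi_+r_+^\circ-\chi_-r_-^\circ).$$
Then $Y$ is a polynomial of degree at most $n-2$, and $\rho$ is orthogonal to all such polynomials.

Define $\mathcal E$ by $|s|w_\pm Y=\varsigma f+\rho+|s|\mathcal E$ on $I_\pm$. Outside $\mathcal O$ it equals $f_1(e'_\pm-w_\pm e_\pm)+\sigma_\pm(f_1-f)$ up to negligible terms. On $\mathcal O$ we use the small mass of $f$ and $f_1$. This gives $\|\mathcal E\|_s\le\epsilon\mathfrak n$.

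We have $\mathcal B(Y-\hat K(\cdot,\omega_0),P)=\int|s|\mathcal E\bar P$ and $|\mathcal B(P,P)|\ge\eta\|P\|_s^2$. Hence $\|Y-\hat K(\cdot,\omega_0)\|_s\le\epsilon\mathfrak n$, which gives the first relation in (23). The second follows by applying the same argument to the adjoint form. For the third, subharmonicity gives $|P(\omega_0)|\le C|f(\omega_0)|\,\|P\|_s/\mathfrak n$. Also $Y-f_1$ has only frequencies above $k$, so it is negligible at $\omega_0$.

Formulas (5) and (6) hold for $K^s$ as well. With $\omega'=e^{2\pi iy/n}$,
$$W^s(x,y)=\frac i{2\pi}(\bar\omega\omega')^{(n-1)/2}(1-\omega\overline{\omega'})\hat K(\omega,\omega'),$$
and $W^s(x,y)=\Theta(x,y)-\Theta(y,x)$, where $\Theta(x,y)=W^s(x,\bar\zeta)W^s(\zeta,y)/W^s(\zeta,\bar\zeta)$. The functions $\omega^{-1/2}\beta_1$ and $\omega^{-1/2}\beta_2$ have constant arguments on $I_+$. So (23) gives
$$\Theta(x,y)\simeq-\frac{\phi(x)\tilde\phi(y)}{2\pi i\,m\,|\beta_1(\omega)\beta_2(\omega')|}.$$
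Put $\varrho=\tan(\pi x/n)/\tan(\pi y/n)$. Subtracting (22), we get $\|d\cdot(\Delta-\Delta^0)\|_{L^2(J\times J)}\le\epsilon L$, where
$$\Delta^0(x,y)=\frac{(\varrho^{\xi_n}-1)\tilde\phi(x)\phi(y)-(\varrho^{1-\xi_n}-1)\phi(x)\tilde\phi(y)}{2\pi i\,m\,d(x,y)}.$$

Up to negligible errors, the columns of $\Delta_J-\Delta^0_J$ lie in $\mathcal L(J)$. By Lemma 3.3(ii), a strip $|x-y|\le L/\Lambda$ carries at most half of the squared Hilbert–Schmidt norm. So this norm is at most $\epsilon$. As the rank is $O(\nu)$, the trace is at most $\epsilon$ too. Finally,
$$\Delta^0(x,x)=\frac{2\xi_n-1}{2\pi i\,m}\Big(\log\tan\frac{\pi x}n\Big)'\alpha\tilde\alpha.$$
By Lemma 3.5, replacing $\alpha\tilde\alpha$ by $m'$ changes the integral over $J$ by a variable with second moment at most $\Lambda/L$. □

*Conclusion of the proof of Proposition 1.2.* Consider a Whitney arc near $b$ with $|J|<\Lambda_0$. For $y\in J$ we have $|\tilde K(u,y)|^2\le C\Lambda_0|S(u,y)|^2/|u-b|$. The arc $|u-b|\le1/4$ carries at most half of the squared norm, so $\|\tilde K(\cdot,y)\|\le\Lambda$. Therefore the integral of the absolute value in (18) is at most $\Lambda$. A Taylor expansion of degree $(\log\log n)^C$ now suffices in (9), and it gives $|\operatorname{tr}\Delta_J|\le(\log\log n)^C/\eta$.

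Near $a$ we argue with $a$ and $b$ interchanged. There are $O(\log\Lambda_0)$ such arcs, and points within distance 1 of $a,b$ contribute $O(1/\eta)$.

We have $\pi\partial_\eta\xi_n=\operatorname{Re}(m'/m)$ and $|m'/m|\le1/\eta$. So by Lemma 3.6, the main contribution of $I_+$ to (16) is $\partial_\eta[\xi_n(1-\xi_n)]\log n$. The substitution exchanging the two arcs replaces $\xi_n$ by $1-\xi_n$. Hence
$$\Psi_0'(\eta)=\partial_\eta[2\xi_n(1-\xi_n)]\log n+O\big((\log\log n)^C/\eta\big),\qquad\eta_0\le\eta\le\eta_1.\tag{24}$$

For larger $\eta$, put $t=1/\eta$ and
$$\Phi(t)=\eta\operatorname{Im}\operatorname{tr}(S-K)=\sum_{j=1}^{n-1}\frac1{1+t^2\mu_j^2}-\sum_{j=1}^n\frac1{1+t^2(\lambda_j-E)^2}.$$
Here $\mu_j$ are the eigenvalues of $\int s(V-E)|f|^2$ relative to $\|f\|_s^2$. When $\|V\|_\infty\le\log n$, the function $\Phi$ is analytic and $O(n)$ for $|t|\le1/(4\log n)$. By (19), it is $O(\log^3n)$ on $[0,1/(8\log n)]$; for $t\le n^{-2}$ this is obvious.

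Markov's inequality, applied to the Taylor polynomial of degree $\nu$, gives $|\Phi'|\le C\log^8n$ on that interval. Also $\Phi(0)=-1$. On the exceptional event we use $|\Phi(t)+1|\le2nt^2\|V-E\|_\infty^2$. Thus $\Psi_0(\eta)+\log\eta$ changes by $o(1)$ on $[\eta_1,\infty)$.

Its limit is the logarithm of the Toeplitz determinant with symbol $|s|$, which is $\frac12\log n+O(1)$ by Proposition 5.4. Since $\xi_n(E+i\eta_1)=\frac12+O(1/\eta_1)$, integrating (24) gives the required value for $\Psi_0(\eta_0)$. Proposition 3.4 and (15) end the proof. □

## 4 Proof of Theorem 1.1

We first identify the limit of $\xi_n$. We then pass from the mean in Proposition 1.2 to convergence in probability.

Let $P(x,y)=\sin\pi(x-y)/(\pi d(x,y))$ be the projection onto $\mathcal P_n$ in $L^2(-n/2,n/2)$. Let $P'$ be one of the following direct sums over the two halves of this interval:

(a) for even $n$, two copies of the projection for size $n/2$;

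(b) $P(x,y)+P(x,-y)$ on $(0,n/2)$ and $P(x,y)-P(x,-y)$ on $(-n/2,0)$.

An even white noise generates the symmetric matrix with $\operatorname{Var}X_0=2$. So in case (b), the summands of $P'VP'$ are distributed as the restrictions of that matrix to even and to odd functions.

**Lemma 4.1.** *W.o.p., $P-P'$ and $PVP-P'VP'$ are within $n^{-10}$ in norm of operators of rank at most $C\log^2n$.*

*Proof.* Replace $V$ by its averages over intervals of length about $n^{-100}$. W.o.p. this changes both compressions by less than $n^{-20}$ and gives a function bounded by $n^{100}$.

The kernel of $P-P'$ is bounded. On each of the four blocks it is a sum of terms $e^{\pm i\pi x\pm i\pi y}k(x,y)$, where $k(\cdot,y)$ is a combination of cosecants with no pole in the open half containing $x$. Discard $n^{-400}$-neighbourhoods of the endpoints, and split each half into $O(\log n)$ Whitney intervals. On each of them, Taylor expansion of degree $C\log n$ has error at most $n^{-200}$. □

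**Lemma 4.2.** *We have $0<\xi<1$ almost everywhere. Moreover, the integral of $|\xi_n(E+i\eta_0)-\xi(E)|$ over the $M$-regular energies tends to 0.*

*Proof.* Let $\mathcal N_n(E)=\#\{j:\lambda_j\le E\}$. Case (a) of Lemma 4.1, the rank inequality and (11) give $|\mathbb E\mathcal N_{2n}-2\mathbb E\mathcal N_n|\le C\log^2n$. Case (b) identifies the limit of $\mathbb E\mathcal N_n/n$ as $F$. Summing over doublings gives $|\mathbb E\mathcal N_n-nF|\le C\log^2n$.

In terms of coefficients, (22) reads
$$G_{ij}-G_{i-1,j-1}=(G_{i0}G_{0j}-G_{0,n-i}G_{n-j,0})/G_{00}.$$
Let $k=\lceil n^{1/10}\rceil$ and $\eta=\eta_0$. By Lemma 3.5, with probability tending to 1 the upper $k\times k$ corner of $G$ is $m\,\mathrm{Id}+O(n^{-1/4})$ in norm.

The determinant of this corner is $\det(H^\circ-z)/\det(H-z)$, where $H^\circ$ is the complementary corner of $H$. So the sum of the arguments of its eigenvalues is $\pi$ times the Poisson integral of the difference of the two counting functions. This sum lies in $[0,\pi k]$. Moreover, $H^\circ$ is $\sqrt{1-\delta}$ times a copy of our matrix of size $n-k$, where $\delta=k/n$. Taking expectations, $\xi_n(E+i\eta_0)$ is within $o(1)$ of the Poisson integral of
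$$\frac{F(E)-(1-\delta)F(E/\sqrt{1-\delta})}\delta=\frac1\delta\int_{1-\delta}^1\xi(E/\sqrt t)\,dt.$$
These functions are uniformly bounded, by interlacing, and converge to $\xi$ locally in $L^1$. This proves the second claim.

For the first, write $H=\sum_at_ak_ak_a^*$, where $a$ runs over the $2n$ points of $\frac12\mathbb Z/n\mathbb Z$ and the $t_a$ are independent $N(0,1/2)$ variables. Then $\lambda_j=\sum_at_a|\psi_j(a)|^2$. A centered Gaussian density multiplied by $|t|$ is at most $(2\pi e)^{-1/2}$. So Proposition 5.1 gives $|E|F'(E)\le2(2\pi e)^{-1/2}<1/2$.

The limiting law is symmetric with unbounded support [6]. Hence $0<F(E)\le\xi(E)\le3/4$ for $E<0$, and $\xi(-E)=1-\xi(E)$. □

From now on $E$ is a standard Cauchy variable independent of $V$. Write $X\preceq Y$ if $\mathbb P(X>n^\varepsilon Y)\to0$ for every $\varepsilon>0$, uniformly in the parameters. Write $X\approx Y$ if $X\preceq Y$ and $Y\preceq X$. By Proposition 5.2(ii), $|g|\approx1$ and $|K(a,a)|\approx1$ at $E+i\eta$, for $0\le\eta\le1$. Put
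$$\tau_a(L)=\operatorname{Im}K(a,a;E+i/L).$$

**Lemma 4.3.** *Let $2\le L\le n$ and $\zeta=u+iL$, with $u$ independent and uniform on $[0,L]$. Let $|a|\le L$ and $|a-b|\ge cL$. Then at the real energy $E$,*
$$|p(a)|^2\approx\tau_a(L),\qquad|K(a,b)|\approx|p(a)p(b)|.$$
*Moreover, the variables $\log_n|p(a)|$ are uniformly integrable.*

*Proof.* At a real energy $q=\bar p$ on $\mathbb T$. The second relation follows from (8) and (21), on letting $M\to\infty$.

Let $z=E+i/L$ and $Y=|p(a)|^2+|q(a)|^2$, viewed as a function of the energy. Lemma 2.2 gives $\tau_a(L)\preceq Y(z)$. Conversely, $Y(z)/\tau_a(L)$ does not depend on $t_a$. Hence, averaging also over $u$ and $E$,
$$\mathbb E\Big[\frac{Y(z)}{\tau_a(L)};\,|\Sigma_a|\le M\Big]\le C_M\mathbb EY(z)\le2C_M\mathbb E\operatorname{Im}g(z)\le2C_M.$$
Since $\Sigma_a$ is tight, $Y(z)\approx\tau_a(L)$.

Let $E'=E+\mathcal C/L$, with $\mathcal C$ another independent standard Cauchy variable. Polarize $p(a)$ using $k_a$ and $\sqrt{\tau_a(L)/\operatorname{Im}g(z)}\;k_{\bar\zeta}/\|k_\zeta\|$. Proposition 5.2(i) then gives
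$$|p(a;E')-p(a;z)|^2\preceq\tau_a(L)\operatorname{Im}g(z).$$
So the positive part of $T=\log_n(Y(E')/Y(z))$ tends to 0 in probability.

This positive part is bounded in $L^2$. Indeed, $\mathbb E|p(a;E')|^{1/2}\le C$. Also $\log_nY(z)$ is bounded in $L^2$, by Lemma 2.2 and the bounds $\tau_a,|g|\ge\eta(\|H\|+|z|)^{-2}$.

By subharmonicity, $\mathbb ET\ge0$. Therefore $T\to0$ in $L^1$. The laws of $E$ and $E'$ have comparable densities, and by Harnack's inequality the corresponding values of $\tau_a(L)$ have a tight ratio. This proves the remaining claims. □

**Lemma 4.4.** *We have $\tau_a(n)\approx n^{D(E)-1}$. If $|a-b|\ge cn$, then also $|K(a,b;E)|\approx n^{D(E)-1}$.*

*Proof.* Fix an integer $r$. Let $L_0=1$ and $L_j=n^{j/r}/2$ for $1\le j\le r$. Put
$$d_j(a)=\log_n\frac{\tau_a(L_j)}{\tau_a(L_{j-1})},\qquad\bar d_j=\mathbb E[d_j(0)\mid E].$$
By Harnack's inequality, $|d_j|\le1/r$. We show that distant scales are asymptotically uncorrelated.

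First let $j\ge2$ and $0\le a\le L_{j-1}$. Apply Lemma 4.3 to $K(a,L_j)/K(0,L_j)$, once with $L=L_{j-1}$ and once with $L=L_j$. In both cases its squared modulus is $\approx\tau_a(L)/\tau_0(L)$. Therefore
$$d_j(a)-d_j(0)\to0\quad\text{in probability}.\tag{25}$$

Next let $I$ be an arc with $|I|\ge L\log^4n$, and let $a$ be uniform on its middle third. Resample the noise outside $I$, in $O(\log n)$ steps covered by Lemma 2.1. This gives $\mathbb E|\tau_a(L)-\tau_a'(L)|\to0$.

Adding $k_ak_a^*$ to both matrices is a shift of bounded norm of the underlying Gaussian variables. So (10) holds for both matrices with a common Gaussian variable $t$, whose variance is bounded above and below. As functions of $t$, both $\tau_a$ and $\tau_a'$ are multiples of Poisson kernels, with poles $\Sigma$ and $\Sigma'$, and $\Sigma$ is tight. They are close in $L^1$ on $\{|t-\operatorname{Re}\Sigma|\le\operatorname{Im}\Sigma\}$. After rescaling this interval, we see that $\operatorname{Im}\Sigma'/\operatorname{Im}\Sigma\to1$ in probability. Since $\tau_a=|K(a,a)|^2\operatorname{Im}\Sigma$, we get
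$$\tau_a(L)\approx\tau_a'(L).\tag{26}$$

Now let $i\le j-2$. Split $[0,L_{j-1}]$ into a fixed number $k$ of equal arcs, and choose $a_l$ uniformly in the middle third of the $l$-th arc. Apply (26), using a new copy of the noise outside each arc. Up to $o(1)$ in probability, the $d_i(a_l)$ are then independent given $E$. Stationarity and (25) yield
$$\mathbb E(d_i(0)-\bar d_i)(d_j(0)-\bar d_j)=\mathbb E\Big[\frac1k\sum_l(d_i(a_l)-\bar d_i)\,(d_j(0)-\bar d_j)\Big]+o(1)=O(k^{-1/2})+o(1).$$
Thus $\mathbb E\operatorname{Var}(\sum_jd_j(0)\mid E)\le3/r+o(1)$. The sum does not depend on $r$, and $\tau_0(1)\approx1$. Hence $\tau_a(n)\approx n^{\delta_n(E)}$ for bounded deterministic functions $\delta_n$.

Lemma 4.3 with $L=n$ gives $|K(a,b;E)|\approx n^{\delta_n(E)}$. On the event that $E$ is $M$-regular, $\log_n|K(0,n/2;E)|$ is uniformly integrable. For its upper tail this follows from Proposition 5.2(ii), and for its lower tail from (21) and Lemma 4.3. Proposition 1.2 and Lemma 4.2 now show that $\delta_n(E)\to D(E)-1$ in probability. □

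*Conclusion of the proof of Theorem 1.1.* The bounds on $D$ follow from Lemma 4.2.

Consider the Hermitian case. The function $\Sigma_a$ has fewer than $n$ poles, so with probability tending to 1 none lies within $n^{-1-\varepsilon}$ of $E$. By (10) and Lemma 4.4,
$$\Sigma_a'(E)\approx n\operatorname{Im}\Sigma_a(E+i/n)\approx n^{D(E)},\qquad\Big|\frac{K(a,b;E)}{K(a,a;E)}\Big|^2\approx n^{2D(E)-2}\quad(|a-b|\ge cn).$$
Both left sides are rational functions of $E$ that do not depend on $t_a$. At $E=\lambda_j$ they equal $|\psi_j(a)|^{-2}$ and $|\psi_j(b)/\psi_j(a)|^2$.

By Proposition 5.1, $\mathbb E_a\sum_j|\psi_j(a)|^2\delta_{\lambda_j}$ is dominated by Lebesgue measure. Also $n^{-1}\mathbb E\sum_j\lambda_j^2=1$. So both relations hold when $(j,a)$ is sampled with weights $n^{-1}|\psi_j(a)|^2$ and $E=\lambda_j$. The first is (2). Under these weights $j$ is uniform. Choosing $b$ uniformly and letting $c\to0$ therefore gives (3).

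It remains to transfer (2) to the symmetric case. Its mean spectral density is bounded as well: average along $\delta_a+\delta_{-a}$, which has rank one on even and on odd functions. By Lusin's theorem, if two tight variables with bounded densities differ by $o(1)$ in probability, then so do their values of $D$. Changing $X_0$ only shifts the spectrum by $O(n^{-1/2})$. So it suffices to treat the operator $P'VP'$ of case (b), with resolvent kernel $K'$.

Let $\eta=n^{-1+\varepsilon}$. In either model, sample $(j,a)$ with the weights above. We discard integers within $\log^5n$ of $0$ and $\pm n/2$, whose total weight is $o(1)$. Put $\mathsf E=\lambda_j+\eta\,\mathcal C$, with $\mathcal C$ standard Cauchy. Given the noise, $(a,\mathsf E)$ has density $\tau_a/(\pi n)$, where $\tau_a$ is taken at $\mathsf E+i\eta$.

By Lemma 4.1, $K-K'$ has trace norm at most $C\eta^{-1}\log^2n$ w.o.p. In both models, evaluation at $a$ is, up to a negligible error, integration against $\chi(\cdot-a)$. Here $\chi$ is a fixed function whose Fourier transform equals 1 on the frequency band and which satisfies $|\chi(x)|\le Ce^{-\sqrt{|x|}}$. Its integer translates form a Bessel sequence, so
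$$\sum_a|\tau_a-\tau_a'|\le C\eta^{-1}\log^2n=o(n).\tag{27}$$
Thus the joint laws of $(V,a,\mathsf E)$ in the two models are $o(1)$ apart in total variation, and $\tau_a'/\tau_a\to1$ in probability.

In both models $\eta\tau_a\ge|\psi_j(a)|^2/(1+\mathcal C^2)$. By (11) and (27), also
$$\mathbb E\Big[\frac{\eta\tau_a}{|\psi_j(a)|^2};\,|\mathsf E|\le M\Big]\le\frac\eta{\pi n}\int_{-M}^M\mathbb E\big(\operatorname{Im}\operatorname{tr}G(E+i\eta)+n\big)^2dE+o(1)\le CMn^\varepsilon.$$
Hence in both models $\log_n|\psi_j(a)|^2$ is within $2\varepsilon$ of $\log_n(\eta\tau_a)$, and $D(\lambda_j)$ is within $\varepsilon$ of $D(\mathsf E)$, with probability tending to 1. As $\varepsilon$ is arbitrary, (2) carries over. □

## 5 Appendix

We collect the standard facts used above. The first two statements are spectral averaging [24] and Minami's lemma [16].

**Proposition 5.1.** *Let $A$ be Hermitian, $e\ne0$, and let $\mu_t$ be the spectral measure of $A+tee^*$ at $e$. Then $\int_{\mathbb R}\mu_t\,dt$ is Lebesgue measure. If $Q$ is a symmetric $2\times2$ matrix with $\operatorname{Im}Q>0$, then*
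$$\iint\det\operatorname{Im}\big(\operatorname{diag}(t,t')-Q\big)^{-1}dt\,dt'\le\pi^2.$$

In the next proposition, (i) is Boole's identity (see [2]). Part (ii) follows from the harmonicity of $\operatorname{Re}(h/i)^{\pm1/2}$. Part (iii) is the weak type inequality for Poisson and conjugate Poisson integrals (see [9]).

**Proposition 5.2.** *Let $h$ be a rational function, real on $\mathbb R$, which maps the upper half-plane to itself. Let $E'$ be distributed according to harmonic measure from $z$. Then:*

*(i) $h(E')$ is distributed according to harmonic measure from $h(z)$;*

*(ii) $\mathbb E|h(E'+i\eta)|^{\pm1/2}\le\sqrt2\,|h(z+i\eta)|^{\pm1/2}$ for $\eta\ge0$;*

*(iii) for a finite positive measure $\mu$, the set of $E$ with $\sup_{\eta>0}|\int(\lambda-E-i\eta)^{-1}d\mu(\lambda)|>t$ has Lebesgue measure at most $C\mu(\mathbb R)/t$.*

The following inequalities can be found in [21] and [14].

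**Proposition 5.3.** *For a locally Lipschitz function $f$ of a standard Gaussian vector and $p\ge2$, we have $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$. If $Y$ is a function of $k$ independent variables, each of which can change it by at most $b$, then $\mathbb P(Y\le\mathbb EY-t)\le e^{-2t^2/(kb^2)}$.*

The last statement is a special case of Widom's theorem [26], with two zeros contributing the exponent $1/4$ each.

**Proposition 5.4.** *The $n\times n$ Toeplitz determinant with symbol $|1-\omega^2|$ is asymptotic to a positive constant times $n^{1/2}$.*

## References

[1] Adamczak R. *The operator norm of random rectangular Toeplitz matrices.* In High Dimensional Probability VI, Birkhäuser, 2013.

[2] Aizenman M., Warzel S. *On the ubiquity of the Cauchy distribution in spectral problems.* Probab. Theory Related Fields, 2015, 163, 61–87.

[3] Bogomolny E. *Spectral statistics of Toeplitz matrices.* arXiv:2006.01006.

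[4] Bogomolny E., Giraud O. *Eigenfunction entropy and spectral compressibility for critical random matrix ensembles.* Phys. Rev. Lett., 2011, 106, 044101.

[5] Bogomolny E., Giraud O. *Statistical properties of structured random matrices.* arXiv:2012.14322.

[6] Bryc W., Dembo A., Jiang T. *Spectral measure of large random Hankel, Markov and Toeplitz matrices.* Ann. Probab., 2006, 34, 1–38.

[7] Edwards J. T., Thouless D. J. *Numerical studies of localization in disordered systems.* J. Phys. C, 1972, 5, 807–820.

[8] Fan J., Yang F., Yin J. *Localization lengths of power-law random band matrices.* arXiv:2604.12248.

[9] Garnett J. B. *Bounded Analytic Functions.* Academic Press, 1981.

[10] Gohberg I., Semencul A. *On the inversion of finite Toeplitz matrices and their continuous analogs.* Mat. Issled., 1972, 7, 201–223.

[11] Hammond C., Miller S. J. *Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices.* J. Theoret. Probab., 2005, 18, 537–566.

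[12] Herman M. *Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2.* Comment. Math. Helv., 1983, 58, 453–502.

[13] Lloyd P. *Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states.* J. Phys. C, 1969, 2, 1717–1725.

[14] McDiarmid C. *On the method of bounded differences.* In Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148–188.

[15] Meckes M. W. *On the spectral norm of a random Toeplitz matrix.* Electron. Comm. Probab., 2007, 12, 315–325.

[16] Minami N. *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model.* Comm. Math. Phys., 1996, 177, 709–725.

[17] Mirlin A. D., Fyodorov Y. V., Dittes F.-M., Quezada J., Seligman T. H. *Transition from localized to extended eigenstates in the ensemble of power-law random banded matrices.* Phys. Rev. E, 1996, 54, 3221–3230.

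[18] Mirlin A. D., Fyodorov Y. V., Mildenberger A., Evers F. *Exact relations between multifractal exponents at the Anderson transition.* Phys. Rev. Lett., 2006, 97, 046803.

[19] Onatski A. *Precise asymptotics for the norm of large random rectangular Toeplitz matrices.* arXiv:2509.04349.

[20] Papanicolaou G. C., Varadhan S. R. S. *Boundary value problems with rapidly oscillating random coefficients.* In Random Fields, North-Holland, 1981, 835–873.

[21] Pisier G. *Probabilistic methods in the geometry of Banach spaces.* Lecture Notes in Math., 1986, 1206, 167–241.

[22] Sen A., Virág B. *Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix.* Electron. Comm. Probab., 2011, 16, 706–711.

[23] Sen A., Virág B. *The top eigenvalue of the random Toeplitz matrix and the sine kernel.* Ann. Probab., 2013, 41, 4050–4079.

[24] Simon B., Wolff T. *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians.* Comm. Pure Appl. Math., 1986, 39, 75–90.

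[25] von Soosten P., Warzel S. *Non-ergodic delocalization in the Rosenzweig–Porter model.* Lett. Math. Phys., 2019, 109, 905–922.

[26] Widom H. *Toeplitz determinants with singular generating funct
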